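\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Model Reduction with Averaged-Tail A Priori Error Bounds for Stable Multivariable LTI Systems with Nonzero Initial Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

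\begin{document}

\maketitle

\begin{abstract}
The a priori error bound of balanced truncation is twice the sum of the neglected Hankel singular values. Schr\"oder and Voigt obtained a bound of the same form for nonzero initial values. We show that, with a different reduced-order model, the sum can be replaced by an average. Every asymptotically stable LTI system with Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ has a stable reduced model of order at most $r$ whose $\HH_\infty$-error is at most an absolute constant times
\[
 \mu_r=\min_{0\le k\le r}\frac{\sigma_{k+1}+\dots+\sigma_n}{r+1-k}.
\]
The gain over the classical bound can be of order $r$. For scalar systems this estimate can be deduced from work of Glover, Peller, and Pekarskii. Our main contribution is that the constant, which is large, does not depend on the numbers of inputs and outputs. The estimate carries over to initial values from a subspace of any dimension. We also show that, for every list of Hankel singular values, $\mu_r$ is the best possible bound for the input error up to an absolute factor. Finally, for observable systems, we use two semidefinite programs to construct a model of order at most $(1+\varepsilon)k$ that meets any pair of input and initial value tolerances attainable at order $k$, up to factors depending only on $\varepsilon$. No polynomial bound on the size of the second program is claimed.
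\end{abstract}

\section{Introduction}
Let the linear time-invariant (LTI) system
\begin{align}\label{eq:LTI}
\begin{split}
 \dot x(t)&=Ax(t)+Bu(t),\quad x(0)=X_0z_0,\\
 y(t)&=Cx(t)+Du(t)
\end{split}
\end{align}
be asymptotically stable, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, $D\in\R^{p\times m}$, and $X_0\in\R^{n\times q}$. None of $m$, $p$, and $q$ has to be small. Following~\cite{SchV23}, we look for an asymptotically stable reduced-order model (ROM)
\begin{align}\label{eq:ROM}
\begin{split}
 \dot x_r(t)&=A_rx_r(t)+B_ru(t),\quad x_r(0)=X_{0,r}z_0,\\
 y_r(t)&=C_rx_r(t)+D_ru(t)+F_rz_0\ee^{-\alpha t}
\end{split}
\end{align}
with real matrices, at most $r$ states, and a decay rate $\alpha>0$. Its error should be small for all $u$ and $z_0$, and a bound for it should be known before the ROM is built.

Schr\"oder and Voigt~\cite{SchV23} construct such a ROM with
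\begin{equation}\label{eq:old}
 \|y-y_r\|_{\LL_2}\le 2(\eta_{r+1}+\dots+\eta_n)\big(\|u\|_{\LL_2}+\beta\|z_0\|_2\big),
\end{equation}
where $\beta>0$ is a weight and $\eta_1\ge\dots\ge\eta_n$ are the Hankel singular values of a system with an expanded input matrix. We ask how much accuracy these numbers really guarantee. The answer is expressed by the \emph{averaged tail}
\begin{equation}\label{eq:mu}
 \mu_r(\eta):=\min_{0\le k\le r}\frac{\eta_{k+1}+\dots+\eta_n}{r+1-k},
 \qquad\text{which satisfies}\qquad
 \eta_{r+1}\le\mu_r(\eta)\le\eta_{r+1}+\dots+\eta_n .
\end{equation}
Whenever $\eta_{r+1}>0$, we obtain a ROM~\eqref{eq:ROM} with
\begin{equation}\label{eq:new}
 \|y-y_r\|_{\LL_2}\le c\,\mu_r(\eta)\big(\|u\|_{\LL_2}+\beta\|z_0\|_2\big).
\end{equation}
Here $c$ is an absolute constant. In particular, it is independent of $n$, $m$, $p$, $q$, and $r$. If $\eta_j$ behaves like $j^{-a}$ with $a>1$, then~\eqref{eq:old} is of order $r^{1-a}$, whereas~\eqref{eq:new} is of order $r^{-a}$.

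After a review of earlier work in Section~\ref{sec:sota}, we prove~\eqref{eq:new} in Section~\ref{sec:method}. There we also use the new bound to construct ROMs that are nearly optimal for the individual system. In Section~\ref{sec:eval} we show that the factor in front of $\|u\|_{\LL_2}$ cannot be lowered below $\mu_r/2$ in general.

\section{State of the Art}\label{sec:sota}
We first fix the notation. All rational matrix functions are proper and have no poles on the imaginary axis. Such a function $G$ is \emph{stable} (\emph{antistable}) if its poles lie in the open left (right) half-plane, and \emph{real} if $G(\bar s)=\overline{G(s)}$. Its McMillan degree is $\deg G$, and $\|G\|_\infty:=\sup_{\omega\in\R}\|G(\ii\omega)\|_2$. For stable $G$, the Hankel singular values are $\sigma_1(G)\ge\sigma_2(G)\ge\dots$, and $\|G\|_{\rm N}$ denotes their sum. We will use that the degree is subadditive and that $\sigma_1(G)\le\|G-G_+\|_\infty$ for every antistable $G_+$. The spectral, Frobenius, and nuclear norms of a matrix are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$.

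\paragraph{Balanced truncation (BT)} has an $\HH_\infty$-error of at most $2(\sigma_{r+1}+\dots+\sigma_n)$, see~\cite{Enn84,Glo84}. This value is attained for state-space symmetric systems~\cite{LiuST98}. A bound like~\eqref{eq:new} therefore requires a different ROM.

\paragraph{The Hankel-norm approximation of Glover~\cite{Glo84}} removes the factor two if the feedthrough matrix may be changed. The best error at order $r$ thus lies between $\sigma_{r+1}$ and $\sigma_{r+1}+\dots+\sigma_n$. We need the following part of this theory, see~\cite[Sections~6--9]{Glo84} or~\cite[Chapter~8]{ZhoDG96}.

\begin{lem}[\cite{Glo84}]\label{lem:glover}
Let $G$ be real and stable with $\deg G\le n$ and Hankel singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$, and let $0\le k<n$. Then there are a real stable $G_k$ with $\deg G_k\le k$ and a real antistable $G_+$ with $\deg G_+\le n-k-1$ such that
\[
 \|G-G_k-G_+\|_\infty\le\sigma_{k+1},\qquad \|G_+(-\,\cdot)\|_{\rm N}\le\sigma_{k+2}+\dots+\sigma_n .
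\]
\end{lem}

The usual formulation is for square $G$ and $\sigma_k>\sigma_{k+1}$. The form above follows by padding $G$ with zeros and lowering $k$ to the smallest $k'$ with $\sigma_{k'+1}=\sigma_{k+1}$.

\paragraph{The method of Schr\"oder and Voigt~\cite{SchV23}} subtracts $X_0z_0\ee^{-\alpha t}$ from the state and applies BT to
\begin{equation}\label{eq:Gexp}
 G_{\rm exp}(s):=C(sI_n-A)^{-1}\begin{bmatrix}B&\frac1{\beta\sqrt{2\alpha}}(A+\alpha I_n)X_0\end{bmatrix}.
\end{equation}
The numbers $\eta_j$ in~\eqref{eq:old} and~\eqref{eq:new} are the Hankel singular values of $G_{\rm exp}$. The earlier methods of Heinkenschloss, Reis, and Antoulas~\cite{HeiRA11} and of Beattie, Gugercin, and Mehrmann~\cite{BeaGM17} come with a posteriori bounds, in which the neglected singular values carry the exponents $2/3$ and $1/2$. We adopt the shift of~\cite{SchV23} and replace the reduction step.

\paragraph{The theorem of Pekarskii~\cite{Pek88}} is the closest earlier result. A scalar function whose derivative lies in the Hardy space $H^1$ of the disk can be approximated uniformly by rational functions of degree $r$ with error $O(1/r)$. By Peller's description of nuclear Hankel operators~\cite[Chapter~6]{Pel03}, this gives the error $O(\|G\|_{\rm N}/r)$ for $m=p=1$. Together with Lemma~\ref{lem:glover}, it implies the scalar case of Theorem~\ref{thm:main} below. Applied entry by entry, it produces a constant that grows with the numbers of inputs and outputs, and $G_{\rm exp}$ has $m+q$ inputs. The difficulty in the matrix case is that a pole costs as many states as the rank of its residue. One has to select directions as well as poles.

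\paragraph{Optimization-based methods} aim at the best ROM for the given system. The $\HH_\infty$-problem can be written as a set of linear matrix inequalities with a rank constraint~\cite{Gri95}, and the nuclear norm is a common heuristic substitute for the rank~\cite{FazHB01}. Interpolatory and subspace methods are developed in~\cite{CasBG16,Men23}. A recent preprint reports that exact $\HH_\infty$-approximation is NP-hard even in the scalar case~\cite{NP27}. In Subsection~\ref{sec:opt} we prove an approximation guarantee for a method built on the nuclear norm.

\section{Proposed Method}\label{sec:method}
We state the error bounds in Subsection~\ref{sec:bounds} and reduce them to one approximation result. That result is proved in Subsections~\ref{sec:hats}--\ref{sec:rational}. We expand the frequency response in hat functions, round the matrix coefficients to a family of small total rank, and convert the hat functions back into rational functions. The rounding step is the main new ingredient.

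\subsection{ROMs with Averaged-Tail Error Bounds}\label{sec:bounds}

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ with the following property. Let $G$ be a real stable transfer function of any size with $\deg G\le n$ and Hankel singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$, and let $0\le r<n$. Then there is a real stable $G_r$ with
\[
 \deg G_r\le r,\qquad G_r(\infty)=G(\infty),\qquad \|G-G_r\|_\infty\le c\,\mu_r(\sigma).
\]
\end{theorem}

\begin{theorem}\label{thm:init}
Let the system~\eqref{eq:LTI} be asymptotically stable, let $\alpha,\beta>0$, and let $\eta_1\ge\dots\ge\eta_n$ be the Hankel singular values of~\eqref{eq:Gexp}. If $0\le r<n$ and $\eta_{r+1}>0$, then there is an asymptotically stable ROM~\eqref{eq:ROM} of order at most $r$ that satisfies~\eqref{eq:new} for all $u\in\LL_2^m$ and $z_0\in\R^q$. It has $D_r=D$ and $y_r(0)=y(0)$.
\end{theorem}

Both theorems rest on the following statement, in which the approximant may be unstable.

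\begin{prop}\label{prop:core}
There is an absolute constant $c_1$ such that for every real stable $G$ of any size and every integer $r\ge0$ there is a real rational $R$ with
\[
 \deg R\le r,\qquad \|G-R\|_\infty\le \frac{c_1\|G\|_{\rm N}}{r+1}.
\]
\end{prop}

Stability can be restored at the price of a factor two. For scalar functions this is due to Pekarskii~\cite{Pek06}.

\begin{lem}\label{lem:stab}
Let $G$ be real and stable and let $R$ be real rational. Then there is a real stable $\hat R$ with $\deg\hat R\le\deg R$ and $\|G-\hat R\|_\infty\le2\|G-R\|_\infty$.
\end{lem}
\begin{proof}
Split $R=R_-+R_+$ into a stable and an antistable part, so that $\deg R=\deg R_-+\deg R_+$. We may assume $\deg R_+\ge1$. The function $U(s):=R_+(-s)$ is stable and $(G-R_-)(-s)$ is antistable. Hence $\sigma_1(U)\le\|G-R\|_\infty$. Lemma~\ref{lem:glover} with $k=0$ provides a constant $U_0$ and an antistable $U_+$ with $\deg U_+<\deg R_+$ and $\|U-U_0-U_+\|_\infty\le\sigma_1(U)$. Take $\hat R(s):=R_-(s)+U_0+U_+(-s)$.
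\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:init}]
We take $c:=5(1+c_1)$ and argue in three steps.

\emph{Step 1:} Let $k$ attain the minimum in the definition of $\mu_r=\mu_r(\sigma)$. We claim that $\sigma_{k+1}\le\mu_r$. This is clear for $k=r$. For $k<r$, comparing $k$ with $k+1$ gives
\[
 (r-k)\mu_r\le\sigma_{k+2}+\dots+\sigma_n=(r+1-k)\mu_r-\sigma_{k+1},
\]
and the claim follows.

\emph{Step 2:} Take $G_k$ and $G_+$ from Lemma~\ref{lem:glover}. Apply Proposition~\ref{prop:core} to $G_+(-\,\cdot)$ with the order $r-k$, and call the result $R$. Then $G_k+R(-\,\cdot)$ has degree at most $r$, and
\[
 \|G-G_k-R(-\,\cdot)\|_\infty\le\sigma_{k+1}+c_1\frac{\sigma_{k+2}+\dots+\sigma_n}{r+1-k}\le(1+c_1)\mu_r .
\]
Lemma~\ref{lem:stab} turns this approximant into a stable one, $\hat R$, with at most twice the error. Since $\|G(\infty)-\hat R(\infty)\|_2\le\|G-\hat R\|_\infty$, the function $G_r:=\hat R-\hat R(\infty)+G(\infty)$ has error at most $4(1+c_1)\mu_r$. This proves Theorem~\ref{thm:main}.

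\emph{Step 3:} Apply Step~2 to $G_{\rm exp}$ and write the approximant as
\[
 G_{{\rm exp},r}(s)=C_r(sI-A_r)^{-1}\begin{bmatrix}B_r&\frac1{\beta\sqrt{2\alpha}}\tilde X_r\end{bmatrix}
\]
with $A_r$ asymptotically stable. We have $\mu_r(\eta)\ge\eta_{r+1}>0$ and $4(1+c_1)<c$. After a small perturbation of $A_r$, the matrix $A_r+\alpha I$ is therefore invertible, while $A_r$ is still stable and $\|G_{\rm exp}-G_{{\rm exp},r}\|_\infty\le c\mu_r(\eta)$.

The rest is the shift argument of~\cite{SchV23}. Put
\[
 X_{0,r}:=(A_r+\alpha I)^{-1}\tilde X_r,\qquad F_r:=CX_0-C_rX_{0,r},\qquad D_r:=D.
\]
The shifted states $\tilde x=x-X_0z_0\ee^{-\alpha t}$ and $\tilde x_r=x_r-X_{0,r}z_0\ee^{-\alpha t}$ vanish at $t=0$ and satisfy
\[
 \dot{\tilde x}=A\tilde x+Bu+(A+\alpha I_n)X_0z_0\ee^{-\alpha t},\qquad
 \dot{\tilde x}_r=A_r\tilde x_r+B_ru+\tilde X_rz_0\ee^{-\alpha t}.
\]
Moreover, $y-y_r=C\tilde x-C_r\tilde x_r$. Thus $y_r(0)=y(0)$, and $y-y_r$ is the response of $G_{\rm exp}-G_{{\rm exp},r}$ to the input with the blocks $u$ and $\beta\sqrt{2\alpha}\,\ee^{-\alpha t}z_0$. The norm of this input is at most $\|u\|_{\LL_2}+\beta\|z_0\|_2$, which gives~\eqref{eq:new}.
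\end{proof}

\subsection{Expansion in Hat Functions}\label{sec:hats}
Let $h(\omega):=\max\{0,1-|\omega|\}$ and $h_{l,j}(\omega):=h(2^l\omega-j)$ for $l,j\in\Z$. For $F:\R\to\C^{p\times m}$ define
\[
 \|F\|_\cA:=\inf\Big\{\sum_{l,j}\|\Delta_{l,j}\|_*\;:\;F=\sum_{l,j}\Delta_{l,j}h_{l,j},\ \ \Delta_{l,j}\in\C^{p\times m}\Big\}.
\]
This quantity is subadditive, and $\sup_\omega\|F(\omega)\|_2\le\|F\|_\cA$. Next let $f:\R\to\C$ be absolutely continuous, with $f,f'\in\LL_1$ and with $f'$ of finite total variation $\Var(f')$. We set
\[
 [f]_l:=2^l\|f\|_{\LL_1}+\|f'\|_{\LL_1}+2^{-l-1}\Var(f'),\qquad [f]:=\inf_{l\in\Z}[f]_l .
\]
The number $[f]$ is unchanged by translations and by dilations with a power of two.

\begin{lem}\label{lem:hats}
\begin{enumerate}[a)]
\item For every $f$ as above, $\|f\|_\cA\le[f]$.
\item There is a scalar rational function $\psi$, without real poles and vanishing at infinity, such that $[h-\psi]\le1/648$.
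\item If $G$ is real, stable, and not constant, then $\|G(\ii\,\cdot)-G(\infty)\|_\cA<67\,\|G\|_{\rm N}$.
\end{enumerate}
\end{lem}
\begin{proof}
a) The piecewise linear interpolants $f_l:=\sum_jf(2^{-l}j)h_{l,j}$ converge uniformly to $f$. Hence $f=f_l+\sum_{l'>l}(f_{l'}-f_{l'-1})$. The coefficients of $f_l$ satisfy
\[
 \sum_j|f(2^{-l}j)|\le2^l\|f\|_{\LL_1}+\|f'\|_{\LL_1}.
\]
The difference $f_{l'}-f_{l'-1}$ is a combination of the $h_{l',j}$ with odd $j$. With $\delta=2^{-l'}$ and $\omega=j\delta$, the coefficient of $h_{l',j}$ is
\[
 f(\omega)-\tfrac12\big(f(\omega-\delta)+f(\omega+\delta)\big)=\tfrac12\int_0^\delta\big(f'(\omega-t)-f'(\omega+t)\big)\dd t .
\]
The moduli of these coefficients add up to at most $2^{-l'-1}\Var(f')$. Summing over $l'>l$, we obtain an explicit expansion of $f$ with coefficient sum at most $[f]_l$.

b) Let $\pi_\delta(\omega):=\delta/(\pi(\delta^2+\omega^2))$ be the Poisson kernel and $g_\delta:=h-h*\pi_\delta$. Then $\Var(g_\delta')\le2\Var(h')=8$, and $g_\delta$ and $g_\delta'$ tend to zero in $\LL_1$ as $\delta\to0$. Choosing first $l$ large and then $\delta$ small gives $[g_\delta]_l<1/648$. The map $t\mapsto\pi_\delta(\cdot-t)$ is continuous in the norm $[\,\cdot\,]_l$. So the Riemann sums of $\int_{-1}^1h(t)\pi_\delta(\cdot-t)\dd t$ converge to $h*\pi_\delta$ in this norm. A sufficiently fine Riemann sum serves as $\psi$.

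c) We use the integral representation known from the theory of nuclear Hankel operators, cf.~\cite{BonW86,Pel03}. Take a minimal balanced realization $G(s)=C(sI-A)^{-1}B+G(\infty)$. Both of its Gramians have the trace $\|G\|_{\rm N}$. For $s=\xi+\ii\zeta$ with $\xi>0$ put
\[
 J(s):=\frac2{\sqrt\pi}\int_0^\infty t^{1/2}\ee^{-st}\ee^{At}\dd t .
\]
The convolution theorem gives $J(s)^2=(sI-A)^{-3}$, so $G''(s)=2\,CJ(s)\,J(s)B$. By Plancherel's theorem,
\[
 \int_0^\infty\!\!\int_\R\|J(\xi+\ii\zeta)B\|_{\rm F}^2\dd\zeta\dd\xi
 =8\int_0^\infty\!\!\int_0^\infty t\,\ee^{-2\xi t}\|\ee^{At}B\|_{\rm F}^2\dd t\dd\xi=4\|G\|_{\rm N},
\]
and the same holds for $CJ$. With $\|UV\|_*\le\|U\|_{\rm F}\|V\|_{\rm F}$ and the Cauchy--Schwarz inequality we get
\begin{equation}\label{eq:area}
 \int_0^\infty\!\!\int_\R\|G''(\xi+\ii\zeta)\|_*\dd\zeta\dd\xi\le8\|G\|_{\rm N}.
\end{equation}
Parseval's identity shows that
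\[
 \int_\R\frac{G''(\xi+\ii\zeta)}{(\xi+\ii(\omega-\zeta))^2}\dd\zeta=2\pi\int_0^\infty t^3\ee^{-2\xi t}\ee^{-\ii\omega t}C\ee^{At}B\dd t .
\]
Multiply by $\xi^2$ and use $\int_0^\infty\xi^2\ee^{-2\xi t}\dd\xi=1/(4t^3)$. With $\phi(\omega):=(1+\ii\omega)^{-2}$ the result is
\begin{equation}\label{eq:repr}
 G(\ii\omega)-G(\infty)=\frac2\pi\int_0^\infty\!\!\int_\R G''(\xi+\ii\zeta)\,\phi\Big(\frac{\omega-\zeta}\xi\Big)\dd\zeta\dd\xi .
\end{equation}
The $\LL_1$-norms of $\phi$, $\phi'$, and $\phi''$ are $\pi$, $4$, and $3\pi$. If $l$ is chosen with $b:=2^l\xi\in[1,2)$, then
\[
 \big[\phi((\cdot-\zeta)/\xi)\big]_l=\pi b+4+\frac{3\pi}{2b}\le13 .
\]
Insert the corresponding expansions from a) into~\eqref{eq:repr}. Their coefficients are measurable in $(\xi,\zeta)$, and by~\eqref{eq:area} we may exchange summation and integration. This yields the bound $\frac2\pi\cdot13\cdot8\,\|G\|_{\rm N}<67\|G\|_{\rm N}$.
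\end{proof}

\subsection{Rounding to Small Total Rank}\label{sec:round}
The next lemma converts a bound on the sum of the nuclear norms of the coefficients into a bound on the sum of their ranks. For scalar coefficients, accumulating small terms along a dyadic tree is a known technique in nonlinear approximation~\cite{DeVPY92,DahP06}. Our spectral stopping rule resembles Cuculescu's construction for noncommutative martingales~\cite{Cuc71}. The essential point is to correct the error only in the few directions in which the rule has stopped, and to do so without letting the error grow from level to level. This is achieved by the oblique projections in Step~2 of the proof.

\begin{lem}\label{lem:round}
Let $F=\sum_{l,j}\Delta_{l,j}h_{l,j}$ be a finite sum with $\Delta_{l,j}\in\C^{p\times m}$ and $\sum_{l,j}\|\Delta_{l,j}\|_*\le N$, and let $\tau>0$. Then there are matrices $K_{l,j}\in\C^{p\times m}$ with
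\[
 \sup_{\omega\in\R}\Big\|F(\omega)-\sum_{l,j}K_{l,j}h_{l,j}(\omega)\Big\|_2\le5\tau,\qquad
 \sum_{l,j}\rank K_{l,j}\le\frac{8N}\tau,\qquad
 \sum_{l,j}\|K_{l,j}\|_*\le81N .
\]
\end{lem}
\begin{proof}
Let all nonzero coefficients belong to the levels $l_0\le l\le l_1$. In Steps~1--3 we assume that the $\Delta_{l,j}$ are Hermitian and write $|\Delta|:=(\Delta^2)^{1/2}$. The notation $\pm E\preceq S$ stands for $-S\preceq E\preceq S$.

\emph{Step 1: From fine to coarse.} Put $M_{l_1+1,j}:=0$. For $l=l_1,\dots,l_0$ split
\begin{equation}\label{eq:split}
 |\Delta_{l,j}|+M_{l+1,2j}+M_{l+1,2j+1}=M_{l,j}+Z_{l,j},
\end{equation}
where $Z_{l,j}$ is the spectral part of the left-hand side that belongs to the eigenvalues greater than $\tau$. Thus $0\preceq M_{l,j}\preceq\tau I$ and $\tau\rank Z_{l,j}\le\tr Z_{l,j}$. Summing the traces of~\eqref{eq:split} over all $l$ and $j$ gives $\sum_{l,j}\tr Z_{l,j}\le N$, hence
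\begin{equation}\label{eq:rankZ}
 \sum_{l,j}\rank Z_{l,j}\le N/\tau .
\end{equation}
Define
\[
 W_{l,j}:=M_{l,j-1}+M_{l,j},\qquad Y_{l,j}:=\sum_{j'=2j-2}^{2j+1}M_{l+1,j'},\qquad S_{l,j}:=5\tau I-Y_{l,j},
\]
where the last two definitions include $l=l_0-1$. Then $\tau I\preceq S_{l,j}\preceq5\tau I$.

We record two inequalities. If $j'\in\{\lfloor j/2\rfloor,\lceil j/2\rceil\}$, then both $j-1$ and $j$ lie between $2j'-2$ and $2j'+1$. Therefore
\begin{equation}\label{eq:nest}
 S_{l-1,j'}\preceq5\tau I-W_{l,j}.
\end{equation}
Next let $\mathcal V_{l,j}:=\ker Z_{l,j-1}\cap\ker Z_{l,j}$. Adding~\eqref{eq:split} for $j-1$ and $j$ and dropping the term $|\Delta_{l,j-1}|$ gives
\begin{equation}\label{eq:onV}
 v^*\big(|\Delta_{l,j}|+Y_{l,j}\big)v\le v^*W_{l,j}v\qquad\text{for all }v\in\mathcal V_{l,j}.
\end{equation}

\emph{Step 2: From coarse to fine.} Let $\Pi_{l,j}$ be the projection onto $\mathcal V_{l,j}$ that is orthogonal with respect to the inner product defined by $S_{l,j}$. Then $\Pi_{l,j}^*S_{l,j}\Pi_{l,j}\preceq S_{l,j}$. Put $E_{l_0-1,j}:=0$, and for $l=l_0,\dots,l_1$ set
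\begin{align*}
 \bar E_{l,j}&:=\tfrac12\big(E_{l-1,\lfloor j/2\rfloor}+E_{l-1,\lceil j/2\rceil}\big),\\
 E_{l,j}&:=\Pi_{l,j}^*\big(\bar E_{l,j}+\Delta_{l,j}\big)\Pi_{l,j},\\
 K_{l,j}&:=\bar E_{l,j}+\Delta_{l,j}-E_{l,j}.
\end{align*}
On all other levels let $K_{l,j}:=0$. We show by induction on $l$ that
\begin{equation}\label{eq:invariant}
 \pm E_{l,j}\preceq S_{l,j}.
\end{equation}
This is true for $l=l_0-1$. If it holds on level $l-1$, then~\eqref{eq:nest} implies $\pm\bar E_{l,j}\preceq5\tau I-W_{l,j}$. For an arbitrary vector $w$ put $v:=\Pi_{l,j}w\in\mathcal V_{l,j}$. With~\eqref{eq:onV} we obtain
\[
 |w^*E_{l,j}w|=\big|v^*(\bar E_{l,j}+\Delta_{l,j})v\big|
 \le v^*\big(5\tau I-W_{l,j}+|\Delta_{l,j}|\big)v
 \le v^*S_{l,j}v\le w^*S_{l,j}w .
\]
This proves~\eqref{eq:invariant}. In particular, $\|E_{l,j}\|_2\le5\tau$ and $\|K_{l,j}-\Delta_{l,j}\|_2\le10\tau$.

\emph{Step 3: Error and rank.} The refinement equation $h_{l-1,j}=h_{l,2j}+\frac12(h_{l,2j-1}+h_{l,2j+1})$ shows that $\sum_jE_{l-1,j}h_{l-1,j}=\sum_j\bar E_{l,j}h_{l,j}$. Hence
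\[
 \sum_j(\Delta_{l,j}-K_{l,j})h_{l,j}=\sum_jE_{l,j}h_{l,j}-\sum_jE_{l-1,j}h_{l-1,j}.
\]
Summation over $l$ gives $F-\sum_{l,j}K_{l,j}h_{l,j}=\sum_jE_{l_1,j}h_{l_1,j}$. At each $\omega$, the right-hand side is a convex combination of matrices of norm at most $5\tau$. Moreover, omitting the indices,
\[
 K=(I-\Pi)^*(\bar E+\Delta)+\Pi^*(\bar E+\Delta)(I-\Pi).
\]
Thus $\rank K_{l,j}\le2(\rank Z_{l,j-1}+\rank Z_{l,j})$. By~\eqref{eq:rankZ}, these ranks add up to at most $4N/\tau$.

\emph{Step 4: General coefficients.} Apply Steps~1--3 to the Hermitian matrices $\left[\begin{smallmatrix}0&\Delta_{l,j}\\\Delta_{l,j}^*&0\end{smallmatrix}\right]$, whose nuclear norms add up to at most $2N$. Let $K_{l,j}$ now denote the upper right blocks of the resulting matrices. Then the first two claims hold, and still $\|K_{l,j}-\Delta_{l,j}\|_2\le10\tau$. If $\Omega$ is the orthogonal projection onto the range of $K_{l,j}$, then
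\[
 \|K_{l,j}\|_*\le\|\Omega\Delta_{l,j}\|_*+\|\Omega(K_{l,j}-\Delta_{l,j})\|_*\le\|\Delta_{l,j}\|_*+10\tau\rank K_{l,j}.
\]
Summing over $l$ and $j$ gives the bound $N+80N$.
\end{proof}

\subsection{Construction of the Rational Approximant}\label{sec:rational}
We now replace each hat function by a copy of $\psi$ from Lemma~\ref{lem:hats}. Exchanging splines for rational functions of fixed degree is an established idea, see, e.\,g.,~\cite{Pet00}. The exchange errors may pile up in the uniform norm. They are small in $\|\cdot\|_\cA$, however, so they can be approximated in turn.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We may assume that $G$ is not constant. Let $d:=\deg\psi$, which is an absolute constant, and put
\[
 N_\nu:=4^{-\nu}\cdot67\,\|G\|_{\rm N},\qquad \tau_\nu:=2^{-\nu}\,\frac{64\,d\,N_0}{r+1},\qquad\nu=0,1,2,\dots
\]
By Lemma~\ref{lem:hats}~c), the function $F_0:=G(\ii\,\cdot)-G(\infty)$ satisfies $\|F_0\|_\cA<N_0$.

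Suppose that $\|F_\nu\|_\cA<N_\nu$. Choose an expansion of $F_\nu$ whose nuclear norms add up to less than $N_\nu$. Split it into a finite sum and a remainder $F_\nu^{\rm rem}$ with $\|F_\nu^{\rm rem}\|_\cA<N_\nu/8$. Apply Lemma~\ref{lem:round} with $N_\nu$ and $\tau_\nu$ to the finite sum, and define
\[
 R_\nu(\omega):=\sum_{l,j}K_{l,j}\,\psi(2^l\omega-j),\qquad
 F_{\nu+1}(\omega):=F_\nu^{\rm rem}(\omega)+\sum_{l,j}K_{l,j}\,(h-\psi)(2^l\omega-j).
\]
Each summand of $R_\nu$ has McMillan degree at most $d\rank K_{l,j}$. Therefore
\[
 \sup_\omega\|(F_\nu-R_\nu-F_{\nu+1})(\omega)\|_2\le5\tau_\nu,\qquad
 \deg R_\nu\le\frac{8dN_\nu}{\tau_\nu}=2^{-\nu}\,\frac{r+1}8 .
\]
Lemma~\ref{lem:hats}~a) and~b) and the invariance of $[\,\cdot\,]$ give
\[
 \|F_{\nu+1}\|_\cA<\frac{N_\nu}8+\frac{81N_\nu}{648}=N_{\nu+1},
\]
so the construction can be continued.

The functions $F_\nu$ tend to zero uniformly. Once $8N_\nu/\tau_\nu<1$, all $K_{l,j}$ vanish and $R_\nu=0$. Hence $\tilde R(s):=G(\infty)+\sum_\nu R_\nu(-\ii s)$ is a proper rational function without imaginary poles, and
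\[
 \deg\tilde R\le\frac{r+1}4,\qquad\|G-\tilde R\|_\infty\le\sum_\nu5\tau_\nu=10\tau_0 .
\]
Since $G$ is real, the real function $R(s):=\frac12\big(\tilde R(s)+\overline{\tilde R(\bar s)}\big)$ obeys the same error bound. Its degree is an integer not exceeding $(r+1)/2$, so it is at most $r$. The proposition follows with $c_1=640\cdot67\,d$.
\end{proof}

\begin{remark}
We have not optimized the constants, and the resulting $c$ is large. At the orders that are common in applications, \eqref{eq:old} will be numerically smaller than~\eqref{eq:new} with this $c$. What is gained is the dependence on $r$ and on the singular values, uniformly in all dimensions.
\end{remark}

\subsection{Nearly Optimal ROMs}\label{sec:opt}
The bound~\eqref{eq:new} uses only the Hankel singular values and a fixed shift. We now compare with the best ROM for the given system. Call a pair of tolerances $c_u,c_{x_0}>0$ \emph{attainable at order $k$} if some asymptotically stable ROM~\eqref{eq:ROM} with at most $k$ states and $F_r=0$ satisfies
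\[
 \|y-y_r\|_{\LL_2}\le c_u\|u\|_{\LL_2}+c_{x_0}\|z_0\|_2\qquad\text{for all }u\in\LL_2^m,\ z_0\in\R^q .
\]
Let $G$ be the transfer function of~\eqref{eq:LTI}, and let $P$ and $Q$ be its controllability and observability Gramians. We assume that $(A,C)$ is observable, so $Q\succ0$. For $0\le k\le r<n$ put
\[
 \vartheta:=\frac{r+1}{r+1-k},\qquad\gamma:=\sqrt{6\vartheta},\qquad r_1:=\Big\lfloor\frac{k+r}2\Big\rfloor .
\]
Every stable function has an expansion $H=\sum_{j\ge0}H_jz^j$ in the variable $z=(s-1)/(s+1)$. Its Fej\'er means $\Phi_TH:=\sum_{j\le T}\big(1-\frac j{T+1}\big)H_jz^j$ converge uniformly to $H$. Consider the following procedure.

\begin{enumerate}[1.]
\item Find a symmetric matrix $\tilde Q$ with
\begin{equation}\label{eq:lmi}
\begin{gathered}
 0\prec\tilde Q\preceq Q,\qquad A^\T\tilde Q+\tilde QA\preceq0,\qquad\tr\big(I_n-Q^{-1}\tilde Q\big)\le k,\\
 P^{1/2}\tilde QP^{1/2}\preceq2c_u^2I_n,\qquad X_0^\T\tilde QX_0\preceq2c_{x_0}^2I_q .
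\end{gathered}
\end{equation}
Reject if there is none.

\item Factor $-\big(A\tilde Q^{-1}+\tilde Q^{-1}A^\T\big)=\tilde B\tilde B^\T$. Apply Lemma~\ref{lem:glover} with the order $r_1$ to the expanded system $C(sI_n-A)^{-1}\big[\,B/c_u\ \ \tilde B\,\big]$. Up to a constant, write the stable approximant as $C_1(sI-A_1)^{-1}\big[\,B_1/c_u\ \ \tilde B_1\,\big]$. Put $G_1(s):=C_1(sI-A_1)^{-1}B_1$ and $H:=G-G_1$. Choose $X_{0,1}$ such that $C_1\ee^{A_1\cdot}X_{0,1}z_0$ is the orthogonal projection of $C\ee^{A\cdot}X_0z_0$ onto the space $\mathcal Y_1\subset\LL_2^p$ of all functions $C_1\ee^{A_1\cdot}v$.

\item Choose $T$ with $\|H-\Phi_TH\|_\infty\le c_u$. Minimize $\|F\|_{\rm N}$ over the real matrix polynomials $F$ in $z$ of polynomial degree at most $T$, subject to $\|H-F\|_\infty\le2c_u$. Reject if the minimum exceeds $2r(\gamma+1)c_u$.

\item Reduce $F$ to a function $G_2$ of degree at most $r-r_1$ by Theorem~\ref{thm:main}, or take $G_2=F$ if its degree is already that small. Return the parallel connection of $G_1$ with initial state $X_{0,1}z_0$ and $G_2$ with initial state zero.
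\end{enumerate}

The conditions~\eqref{eq:lmi} are linear matrix inequalities. The number $\|F\|_{\rm N}$ is the nuclear norm of the block Hankel matrix $[F_{i+j+1}]_{i,j\ge0}$ of the coefficients of $F$. By~\cite{FazHB01} and the bounded real lemma, item~3 is therefore a semidefinite program as well.

\begin{theorem}\label{thm:opt}
Let the system~\eqref{eq:LTI} be asymptotically stable and observable, let $0\le k\le r<n$, and let $c_u,c_{x_0}>0$. If $(c_u,c_{x_0})$ is attainable at order $k$, then the procedure does not reject. Whenever it does not reject, it returns an asymptotically stable ROM of order at most $r$ with $F_r=0$ and
\[
 \|y-y_r\|_{\LL_2}\le16\,c\,\vartheta^{3/2}c_u\|u\|_{\LL_2}+4\,\vartheta^{1/2}c_{x_0}\|z_0\|_2 .
\]
If $r=\lfloor(1+\varepsilon)k\rfloor$ for some $\varepsilon>0$, then $\vartheta\le1+1/\varepsilon$.
\end{theorem}
\begin{proof}
Both $r_1+1-k$ and $r-r_1+1$ are at least $(r+1-k)/2$. We use this in the first two steps.

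\emph{Step 1: The first subsystem.} Let $\tilde Q$ be any solution of~\eqref{eq:lmi}, and let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the eigenvalues of $\tilde Q^{-1}Q$. The trace condition gives $(r_1+1)(1-1/\lambda_{r_1+1})\le k$. Hence
\[
 \lambda_{r_1+1}\le\frac{r_1+1}{r_1+1-k}\le2\vartheta .
\]
The expanded system has the controllability Gramian $\mathcal P=P/c_u^2+\tilde Q^{-1}$. By~\eqref{eq:lmi} we have $\tilde Q^{-1}\preceq\mathcal P\preceq3\tilde Q^{-1}$. Its Hankel singular value with index $r_1+1$ is thus at most $\gamma$, and so is the Hankel-norm error in item~2. The first input block yields
\begin{equation}\label{eq:hankelH}
 \sigma_1(H)\le\gamma c_u .
\end{equation}
In the expanded system, a state $x$ is reached at time zero by an input on $(-\infty,0]$ with squared norm $x^\T\mathcal P^{-1}x\le x^\T\tilde Qx$. On $[0,\infty)$, the response of the approximant to this input lies in $\mathcal Y_1$. So the distance of $C\ee^{A\cdot}x$ from $\mathcal Y_1$ is at most $\gamma(x^\T\tilde Qx)^{1/2}$. For $x=X_0z_0$, this bounds the initial value error by $\sqrt{12\vartheta}\,c_{x_0}\|z_0\|_2$.

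\emph{Step 2: The input error.} Suppose that the procedure does not reject. The term $k=0$ in~\eqref{eq:mu} shows that $\|F-G_2\|_\infty\le c\|F\|_{\rm N}/(r-r_1+1)$. Therefore
\[
 \|G-G_1-G_2\|_\infty\le2c_u+c\,\frac{2r(\gamma+1)c_u}{r-r_1+1}\le\big(2+4c\vartheta(\gamma+1)\big)c_u\le16\,c\,\vartheta^{3/2}c_u .
\]
Together with Step~1, this proves the error bound.

\emph{Step 3: Attainable tolerances are not rejected.} Consider a ROM that attains $(c_u,c_{x_0})$ at order $k$. Let $G_\star$ be its transfer function and $\mathcal Y_\star\subset\LL_2^p$ its space of free responses. Then $\|G-G_\star\|_\infty\le c_u$ and $\dim\mathcal Y_\star\le k$. Define the symmetric matrix $Q_\star$ by
\[
 x^\T Q_\star x=\operatorname{dist}\big(C\ee^{A\cdot}x,\mathcal Y_\star\big)^2 .
\]
Then $0\preceq Q_\star\preceq Q$ and $\rank(Q-Q_\star)\le k$, which gives the trace condition. The left shift on $\LL_2^p$ is a contraction and leaves $\mathcal Y_\star$ invariant. So $x^\T Q_\star x$ does not increase along solutions of $\dot x=Ax$, that is, $A^\T Q_\star+Q_\star A\preceq0$. Attainability gives $X_0^\T Q_\star X_0\preceq c_{x_0}^2I_q$.

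The state $P^{1/2}v$ is reached by a past input of norm at most $\|v\|_2$, and the future response of $G_\star$ to this input lies in $\mathcal Y_\star$. Hence $P^{1/2}Q_\star P^{1/2}\preceq c_u^2I_n$. It follows that $(1-\delta)Q_\star+\delta Q$ solves~\eqref{eq:lmi} for small $\delta>0$.

Now let item~2 be carried out with any solution of~\eqref{eq:lmi}, and put $F_\star:=G_\star-G_1$. Then $\|H-F_\star\|_\infty\le c_u$ and $\deg F_\star\le2r$. By~\eqref{eq:hankelH} we have $\sigma_1(F_\star)\le(\gamma+1)c_u$, and thus $\|F_\star\|_{\rm N}\le2r(\gamma+1)c_u$. The map $\Phi_T$ is an average of rotations of the variable $z$, each of which preserves $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm N}$. Consequently,
\[
 \|\Phi_TF_\star\|_{\rm N}\le2r(\gamma+1)c_u,\qquad
 \|H-\Phi_TF_\star\|_\infty\le\|H-\Phi_TH\|_\infty+\|H-F_\star\|_\infty\le2c_u ,
\]
so item~3 does not reject.

Finally, $r=\lfloor(1+\varepsilon)k\rfloor$ implies $r+1-k>\varepsilon k$, and $\vartheta=1+k/(r+1-k)\le1+1/\varepsilon$.
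\end{proof}

\begin{remark}
The number $T$ depends on $H$ and $c_u$, and we give no bound for it in terms of $n$. Theorem~\ref{thm:opt} is thus a statement about the quality of two convex programs and not about polynomial running time.
\end{remark}

\section{Evaluation of the Error Bound}\label{sec:eval}
Our evaluation is analytical. We first show that $\mu_r$ is the right quantity for every list of Hankel singular values.

\begin{theorem}\label{thm:lower}
Let $\sigma_1\ge\dots\ge\sigma_n>0$, $0\le r<n$, and $\varepsilon>0$. For all sufficiently large $\kappa$, the Hankel singular values of
\begin{equation}\label{eq:stair}
 G(s)=\sum_{j=1}^n\frac{2\sigma_j\kappa^j}{s+\kappa^j}
\end{equation}
differ from $\sigma_1,\dots,\sigma_n$ by at most $\varepsilon$, and every stable $G_r$ with $\deg G_r\le r$ satisfies
\[
 \|G-G_r\|_\infty\ge\tfrac12\mu_r(\sigma)-\varepsilon .
\]
\end{theorem}
\begin{proof}
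The realization $A=-\operatorname{diag}(\kappa^j)$, $B=C^\T=\big[\sqrt{2\sigma_j\kappa^j}\,\big]_j$ has two equal Gramians with the entries $2\sqrt{\sigma_i\sigma_j\kappa^{i+j}}/(\kappa^i+\kappa^j)$. They converge to $\operatorname{diag}(\sigma_j)$ as $\kappa\to\infty$. This proves the first claim.

For the second claim put $e:=\|G-G_r\|_\infty$. We may assume $e\le\mu_r(\sigma)$, so that $\|G_r\|_\infty\le3\sum_j\sigma_j$. All terms $o(1)$ below refer to $\kappa\to\infty$ and are uniform over such $G_r$.

\emph{Step 1:} Let $\lambda_\nu$ be the poles of $G_r$, counted with multiplicity, and let $\delta:=1/(4r+4)$. For $j=0,\dots,n$ choose $t_j\in[j+\frac14,j+\frac34]$ at distance at least $\delta$ from all numbers $\log_\kappa|\lambda_\nu|$. This is possible because $2\delta r<1/2$. With $\omega_j:=\kappa^{t_j}$ we have
\begin{equation}\label{eq:plateau}
 G(\ii\omega_j)=2(\sigma_{j+1}+\dots+\sigma_n)+o(1).
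\end{equation}
Call $j\in\{1,\dots,n\}$ \emph{occupied} if $\omega_{j-1}<|\lambda_\nu|<\omega_j$ for some $\nu$. At most $r$ indices are occupied.

\emph{Step 2:} The Bernstein inequality for rational functions~\cite{BorE96} states that
\[
 |G_r'(\ii\omega)|\le\|G_r\|_\infty\sum_\nu\frac{2|\operatorname{Re}\lambda_\nu|}{|\ii\omega-\lambda_\nu|^2}.
\]
If $j$ is unoccupied, then each pole satisfies $|\lambda_\nu|\le\kappa^{-\delta}\omega_{j-1}$ or $|\lambda_\nu|\ge\kappa^\delta\omega_j$. In both cases,
\[
 \int_{\omega_{j-1}}^{\omega_j}\frac{2|\lambda_\nu|}{(\omega-|\lambda_\nu|)^2}\dd\omega\le\frac2{\kappa^\delta-1}.
\]
Hence $G_r(\ii\omega_j)-G_r(\ii\omega_{j-1})=o(1)$. By~\eqref{eq:plateau}, there is a number $e'=e+o(1)$ with $e'\ge e$ that bounds the sum of the $\sigma_j$ over every run of consecutive unoccupied indices.

\emph{Step 3:} Let $k$ be the number of indices with $\sigma_j>e'$. The indices $1,\dots,k$ are occupied, so $k\le r$. At most $r-k$ of the remaining indices are occupied, and each of them has $\sigma_j\le e'$. The unoccupied ones form at most $r-k+1$ runs. Therefore
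\[
 (r+1-k)\mu_r(\sigma)\le\sigma_{k+1}+\dots+\sigma_n\le\big(2(r-k)+1\big)e',
\]
which gives $e'\ge\mu_r(\sigma)/2$.
\end{proof}

For $X_0=0$, the numbers $\eta_j$ are the Hankel singular values of $G$. Theorem~\ref{thm:lower} thus shows that the input term in~\eqref{eq:new} is sharp up to the value of $c$. We make no such claim for the initial value term.

\begin{example}
Suppose that $\eta_j\le Mj^{-a}$ for all $j$, where $a>1$, and let $r\ge1$. The choice $k=\lceil r/2\rceil$ in~\eqref{eq:mu} gives
\[
 \mu_r(\eta)\le\frac{2^a}{a-1}\,M\,r^{-a}.
\]
So the error bound~\eqref{eq:new} inherits the decay rate of the Hankel singular values, however large $m$, $p$, and $q$ are. If $\eta_j=Mj^{-a}$ and $n\ge2r$, then the tail sum in~\eqref{eq:old} is at least $2^{-a}Mr^{1-a}$.
\end{example}

\begin{example}
Take~\eqref{eq:stair} with $\sigma_1=\dots=\sigma_n=1$ and $n\ge2r$, and let $\kappa\to\infty$. The system is state-space symmetric, so the error of BT tends to $2(n-r)\ge n$. On the other hand, $\mu_r(\sigma)=n/(r+1)$. The gain of order $r$ therefore concerns the actual error of BT and not only its bound.
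\end{example}

\section{Concluding Remarks}
Up to an absolute factor, the averaged tail $\mu_r$ is the $\HH_\infty$-accuracy that the Hankel singular values guarantee at order $r$, for stable systems with any number of inputs and outputs. Through the shift of Schr\"oder and Voigt, the upper bound extends to nonzero initial values and keeps the property $y_r(0)=y(0)$. The same estimate allows us to round the solutions of two semidefinite programs to a ROM that is nearly optimal in its order, its input error, and its initial value error at once. The constant in our proof is too large for the construction to compete with BT at moderate orders, and we have not tested it numerically. Finding a state-space algorithm that attains $\mu_r$ with a small constant remains open.

\end{document}
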